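# Thompson Sampling for Matrix-Factorization Recommendation Has $\tilde O(\sqrt{(N+M)T})$ Regret at Every Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) with a probabilistic matrix factorization (PMF) prior is a standard way to explore in a recommender system. Its published analysis covers only a discretized rank-one model in which all users prefer the same item. We analyze exact, unmodified TS under the Gaussian PMF prior, with both the user and the item features unknown. For $N$ users, $M$ items, any fixed rank and any distribution of user arrivals, we prove that the Bayesian regret after $T$ rounds is $\tilde O(\sqrt{(N+M)T})$. Hence TS learns in about $N+M$ rounds, rather than $NM$, and this is optimal. Up to a subpolynomial factor, the regret is also at most $N+\sqrt{MT}$. The number of users then enters only as an additive cold-start cost, which no algorithm can avoid.

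## 1 Introduction

A recommender that models an $N\times M$ rating matrix as a rank-$K$ product $UV^\top$ has $K(N+M)$ parameters to learn. In the bandit setting it sees only the ratings of the items it recommends. One would like its cost of exploration to scale with the number of parameters and not with the number of entries.

Kawale et al. [1] proposed to explore by Thompson sampling from the PMF posterior [2], and implemented this with a particle filter. For exact posterior sampling, they proved a bound when $K=1$ and the features lie on a finite grid of positive numbers. In that case the best item is the same for everyone. They left continuous features and higher ranks open, and asked for a bound with weak or no dependence on $N$.

The general theory of TS does not answer this question. Confidence intervals for individual entries give $\tilde O(\sqrt{NMT})$ regret [3]. Information-theoretic analyses [4, 5, 6] multiply the number of actions by the number of parameters, which gives $\tilde O(\sqrt{MK(N+M)T})$. Both bounds are vacuous until $T$ exceeds $NM$.

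We show that the regret is $\tilde O(\sqrt{(N+M)T})$ at every fixed rank, with no forced exploration and no change to the posterior.

The difficulty is that the posterior can give a small probability to an item being much better than it looks. Suppose that only a fraction $p$ of the users who are shown this item would reveal the difference. Detecting it in noisy ratings takes about $1/p^2$ trials, which is too slow for a $\sqrt T$ bound. If the difference is far above the noise level, $1/p$ trials suffice.

Our main observation is that the Gaussian prior supplies such large differences. The length of a user's feature vector is independent of which item she prefers. So the audience of every item contains a constant fraction of users with long vectors, for whom a poor recommendation is unmistakable. We charge the poor recommendations of all users to these users.

## 2 Probabilistic Matrix Factorization

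The mean ratings are $R_{ij}=U_i^\top V_j$, where
$$U_1,\dots,U_N,\;V_1,\dots,V_M\ \text{ are i.i.d. }\ \mathcal N(0,I_K).$$
Each observed rating is the mean rating plus fresh $\mathcal N(0,\sigma^2)$ noise. Other prior variances $\sigma_u^2,\sigma_v^2$ reduce to this case by rescaling. We write $\theta=(U,V)$, and $|\cdot|$ for the Euclidean norm.

Given $V$ and the observations $(i_\tau,j_\tau,y_\tau)_{\tau<t}$, the vectors $U_i$ are independent Gaussians with precisions
$$\Lambda_i=I_K+\sigma^{-2}\sum_{\tau<t:\,i_\tau=i}V_{j_\tau}V_{j_\tau}^\top. \tag{1}$$
The same holds with users and items interchanged. These formulas remain valid under adaptive recommendations, because the policy's factors in the likelihood do not depend on $\theta$.

## 3 Matrix-Factorization Recommendation Bandit

In round $t$, a user $i_t$ is drawn from a fixed distribution $\pi$, independently of $\theta$ and of the past. The distribution $\pi$ is arbitrary and need not be known. The agent recommends an item $j_t$ and observes $y_t\sim\mathcal N(R_{i_tj_t},\sigma^2)$. The Bayesian regret is
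$$BR(T)=\mathbb E\sum_{t=1}^T\Big(\max_jR_{i_tj}-R_{i_tj_t}\Big).$$

In each round, TS draws $\tilde\theta=(\tilde U,\tilde V)$ from the current posterior and recommends $j_t=\arg\max_j\tilde U_{i_t}^\top\tilde V_j$. Ties have probability zero. As in the analysis of [1], the posterior sample is exact.

## 4 Analysis

Let $N,M,T\ge2$ and $L=K+\log(NMT)$. Constants $C$ depend only on $\sigma$, and constants $c$ are absolute. Both may change from line to line. We write $a\lesssim b$ for $a\le CL^c\,b$.

**Theorem 1.** *For every $K\ge1$ and every $\pi$, TS satisfies*
$$BR(T)\le CL^{K+c}\sqrt{(N+M)T}.$$

**Theorem 2.** *For every $\pi$, TS satisfies*

*(a) $BR(T)\le CL^{K+c}e^{CL^{2/3}}\big(N+\sqrt{MT}\big)$ for every $K\ge1$;*

*(b) $BR(T)\le CL^{c}\big(N+M\sqrt T\big)$ for every $K\ge2$.*

**Theorem 3.** *If $\pi$ is uniform, every policy satisfies*
$$BR(T)\ge c\Big(\min\{T,N\}+\min\{T,M\}/\sqrt{\log M}\Big).$$

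Sections 4.1 and 4.2 collect the tools. Section 4.3 bounds the number of recommendations of items with short feature vectors. Section 4.4 bounds the rest of the regret, and Section 4.5 proves the theorems.

### 4.1 Preliminaries

Let $\mathcal F_t$ consist of $i_t$ and the observations before round $t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Given $\mathcal F_t$, the truth $\theta$ and the sample $\tilde\theta$ are i.i.d. In particular, $j_t$ is conditionally independent of $\theta$.

Within a round we suppress $t$. We write $R_j=R_{i_tj}$, $j^*=\arg\max_jR_j$ and $p_j=\mathbb P_t(j_t=j)$. A tilde marks a quantity computed from $\tilde\theta$. Define
$$\Delta_t=R_{j^*}-R_{j_t},\qquad X_t=\tilde R_{j_t}-R_{j_t},\qquad X_t'=R_{j^*}-\tilde R_{j^*}.$$
Exchanging $\theta$ and $\tilde\theta$ swaps $X_t$ with $X_t'$, and $\Delta_t$ with $\tilde R_{j_t}-\tilde R_{j^*}\ge0$. Therefore $X_t$ and $X_t'$ have the same law, and
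$$\Delta_t\le X_t+X_t',\qquad \mathbb E\Delta_t=\tfrac12\mathbb E[X_t+X_t']. \tag{2}$$

**Hellinger distance.** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds $H^2\le\min\{2,\mathrm{KL}(P\|Q)\}$ and
$$|\mathbb E_Pf-\mathbb E_Qf|\le H\sqrt{2\mathbb E_Pf^2+2\mathbb E_Qf^2},\qquad Q(F)\le2P(F)+2H^2. \tag{3}$$

By (1), given $V$ and $\mathcal F_t$ we have $R_j\sim\mathcal N(\mu_j,s_j^2)$ for some $\mu_j$, with $s_j^2=V_j^\top\Lambda_{i_t}^{-1}V_j$. The rating of item $j$ then has law $P_j^V=\mathcal N(\mu_j,s_j^2+\sigma^2)$. Let $P_j$ be its law given $\mathcal F_t$ alone, and set
$$d_j=H\big(P_j^V,P_j^{\tilde V}\big).$$

**A good event.** Let $B=C_0L$ for a large constant $C_0=C_0(\sigma)$. Let $\bar\Phi$ be the standard normal tail, and define $\rho\ge0$ by $\bar\Phi(\rho)=\min\{1/2,B/M\}$. Then $\rho\le\sqrt{2\log M}$. Call a parameter *regular* in round $t$ if the following hold.

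- (R1) $e^{-B}\le|U_i|\le\sqrt B$ and $|V_j|\le\sqrt B$ for all $i,j$.
- (R2) Every entry observed $k\ge1$ times so far is within $\sqrt{B/k}$ of its empirical mean.
- (R3) $|R_j-\mu_j|\le\sqrt B\,s_j$ for all $j$.
- (R4) If $\rho>0$, then $\max_jR_{ij}\ge\rho|U_i|$ for all $i$.

Let $G_t$ be the event that both $\theta$ and $\tilde\theta$ are regular. For a given user, (R4) fails with probability at most $e^{-B}$, because the ratios $R_{ij}/|U_i|$ are i.i.d. standard normal over $j$. Conditions (R1)–(R3) follow from Gaussian estimates and union bounds. Since $(\tilde\theta,\mathcal F_t)$ has the same law as $(\theta,\mathcal F_t)$, a large $C_0$ gives
$$\mathbb P(G_t^c)\le\delta:=(NMT)^{-4}.$$

On $G_t$ we have $|R_j|\le B$, $s_j^2\le B$ and $|\mu_j|\le2B$, and likewise for the sample. Applying (3) with $f(y)=y$ and $f(y)=y^2$ gives $|\tilde\mu_j-\mu_j|+|\tilde s_j^2-s_j^2|\lesssim d_j$. With (R3), it follows that on $G_t$, for all $j$,
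$$(\tilde R_j-R_j)^2\;\lesssim\;s_j^2+\tilde s_j^2+d_j^2\;\lesssim\;s_j^2+d_j. \tag{4}$$

**Geometry of the prior.** Let $S$ be the set of items that are optimal for at least one user, and let $h=1+\mathbb E|S|$. Fix a parameter $g>0$, to be chosen later. Call item $j$ *long* if $|V_j|\ge\rho-g$, and *short* otherwise. These terms always refer to the true $V$.

**Lemma 1.**

*(a) $h\le(2L)^K$.*

*(b) Let $\gamma_1,\dots,\gamma_M$ be i.i.d. standard normal with maximum $\gamma^*$. For $0<a\le2/\sqrt{\log M}$,*
$$\mathbb E\,\#\{j:0<\gamma^*-\gamma_j\le a\}\le c\,a\sqrt{\log M}.$$

*(c) The expected number of long items is $\lesssim m$, where $m:=L^{K/2}e^{g\rho}$.*

*Proof.* (a) Among $M$ i.i.d. points of $\mathbb R^K$ with independent continuous coordinates, the expected number not dominated coordinatewise by another point is at most $(1+\log M)^{K-1}$ [9]. Every item of $S$ is undominated under one of the $2^K$ choices of coordinate signs. So $h\le1+2^KL^{K-1}\le(2L)^K$.

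(b) The normal hazard rate at $x$ is at most $x_++1$. Hence $\bar\Phi(x-a)-\bar\Phi(x)\le\bar\Phi(x)F(x)$, where $F(x)=e^{a(x_++1)}-1$ is nondecreasing. With $\gamma'=\max_{j\ge2}\gamma_j$, the expected count is at most
$$M\,\mathbb E[\bar\Phi(\gamma')F(\gamma')]=M\,\mathbb E[\mathbb 1\{\gamma_1>\gamma'\}F(\gamma')]\le\mathbb EF(\gamma^*).$$
The claim follows from $e^z-1\le ze^z$ and $\mathbb P(\gamma^*>\sqrt{2\log M}+z)\le e^{-z^2/2}$ for $z\ge0$.

(c) The hazard bound and $M\bar\Phi(\rho)\le B$ give $M\lesssim e^{\rho^2/2}$. This proves the claim if $\rho\le g$. Otherwise put $x=\rho-g$. Markov's inequality for $e^{(1-1/L)|V_j|^2/2}$ gives
$$\mathbb P(|V_j|\ge x)\le L^{K/2}e^{-(1-1/L)x^2/2}\le e\,L^{K/2}e^{-\rho^2/2+g\rho}.\qquad\blacksquare$$

### 4.2 Information budgets

For each item, let $q_j=\mathbb P_t(j\in S)+1/M$. The *$j$-tilted posterior* is the posterior reweighted by the density $(\mathbb 1\{j\in S\}+1/M)/q_j$. Roughly, it is the posterior given that $j$ is someone's favorite. Let $Q_j$ be the law of the current user's rating of $j$ under this tilt, and set
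$$e_j=H(P_j,Q_j).$$

**Lemma 2.**

*(a) If $\theta$ satisfies (R1), then $\sum_{t:\,i_t=i}s_{j_t}^2\lesssim1$ for every user $i$.*

*(b) $\mathbb E\sum_t\sum_jp_j\,\mathbb E_td_j^2\lesssim M$.*

*(c) For every random set $J$ of items, $\mathbb E\sum_t\mathbb 1\{j_t\in J\}\,e_{j_t}^2\lesssim1+\mathbb E|J|$.*

*Proof.* (a) This is the elliptical potential argument [10]. Each visit of user $i$ multiplies $\det\Lambda_i$ by $1+s_{j_t}^2/\sigma^2$. Moreover $s_{j_t}^2\le(\sigma^2+B)\log(1+s_{j_t}^2/\sigma^2)$, and $\log\det\Lambda_i\le K\log(1+TB/\sigma^2)$.

(b) By the triangle inequality, $\mathbb E_td_j^2\le4\,\mathbb E_t\mathrm{KL}(P_j^V\|P_j)$. By the chain rule, the sum is at most $4I(V;\mathcal H)$, where $\mathcal H$ is the whole history. Since $U$ and $V$ are independent, the item version of (1) and Jensen's inequality give
$$I(V;\mathcal H)\le I(V;\mathcal H\mid U)=\frac12\sum_j\mathbb E\log\det\Big(I_K+\sigma^{-2}\!\!\sum_{t:\,j_t=j}\!U_{i_t}U_{i_t}^\top\Big)\le\frac{MK}2\log\Big(1+\frac{KT}{\sigma^2}\Big).$$

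(c) Fix $j$ and restore the time index. Given $\mathcal F_t$ and $j_t$, the ratio $q_{t+1,j}/q_{t,j}$ has mean one, so its square root has mean at most one. If $j_t=j$, Bayes' rule shows that the ratio equals $(dQ_j/dP_j)(y_t)$. Its square root then has mean $1-e_{t,j}^2/2$. Thus
$$\sqrt{q_{t+1,j}}\;\exp\Big(\frac12\sum_{\tau\le t:\,j_\tau=j}e_{\tau,j}^2\Big)$$
is a supermartingale. As $1/M\le q_{t,j}\le2$, the exponential has mean at most $\sqrt{2M}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_{t:\,j_t=j}e_{t,j}^2\lesssim1$ for all $j$ at once. The failure event contributes at most $2T\delta$. $\blacksquare$

Let $\mathbb E_t^j$ and $\mathbb P_t^j$ refer to drawing $\theta$ from the posterior and, independently, $\tilde\theta$ from the $j$-tilted posterior. The next lemma decouples the recommended item from the sample. Its cost is $h$, where the usual argument pays $M$.

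**Lemma 3.** *For any nonnegative functions $f_j=f_{t,j}(\mathcal F_t,\theta,\tilde\theta)$,*
$$\sum_t\mathbb Ef_{j_t}\le\Big(hT\cdot\mathbb E\sum_t\sum_jp_j\,\mathbb E_t^jf_j^2\Big)^{1/2}.$$

*Proof.* The event $j_t=j$ implies $j\in\tilde S$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t[\mathbb 1\{j_t=j\}f_j]\le\big(p_j\,\mathbb E_t[\mathbb 1\{j\in\tilde S\}f_j^2]\big)^{1/2}\le\big(q_j\cdot p_j\,\mathbb E_t^jf_j^2\big)^{1/2}.$$
Sum over $j$ and $t$, take expectations, and apply Cauchy–Schwarz again with $\mathbb E\sum_jq_j=h$. $\blacksquare$

### 4.3 Short items are rarely recommended

We first count the errors that are large enough to be seen in a single rating. Let $A=2+3\sigma\sqrt{\log T}$. The noise exceeds $A/2$ with probability at most $1/T$.

**Lemma 4.** $\sum_t\mathbb P(X_t\ge A)\lesssim N+\sqrt{hMT}$.

*Proof.* Write (4) as $(\tilde R_j-R_j)^2\le D(s_j^2+d_j)$ with $D\lesssim1$. By Lemma 2(a), the expected number of rounds with $s_{j_t}^2>1/(2D)$ is $\lesssim N$. For the other rounds we apply Lemma 3 with
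$$f_j=\mathbb 1\{s_j^2\le1/(2D),\ \tilde R_j\ge R_j+A\}.$$

Fix $\theta$ and let $F=[R_j+A,\infty)$. The noise is nonnegative with probability $1/2$. By the second inequality in (3),
$$\mathbb P_t^j(\tilde R_j\in F\mid\theta)\le2Q_j(F)\le4P_j(F)+4e_j^2\le4\,\mathbb P_t(\tilde R_j\ge R_j+1\mid\theta)+\frac4T+4e_j^2.$$
On $G_t$, the conditions $s_j^2\le1/(2D)$ and $\tilde R_j\ge R_j+1$ force $d_j\ge1/(2D)$. Therefore
$$\mathbb E_t^jf_j^2\lesssim\mathbb E_td_j^2+\mathbb P_t(G_t^c)+1/T+e_j^2.$$
Lemma 2(b) and (c) give $\mathbb E\sum_t\sum_jp_j\mathbb E_t^jf_j^2\lesssim M$, and Lemma 3 completes the proof. $\blacksquare$

We now charge recommendations of short items to these large errors. Put $\pi_0=\sqrt{M/(hT)}$. Call user $i$ *frequent* if $\pi_i>\pi_0$, and *ordinary* otherwise.

**Lemma 5.** $\sum_t\mathbb P(i_t\text{ is ordinary and }j_t\text{ is short})\lesssim e^{C(\log T)/g^2}\big(N+\sqrt{hMT}\big)$.

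*Proof.* We may assume $\rho>g$, since otherwise no item is short. Let $\lambda=2A/g$ and $\alpha=\mathbb P(|U_1|\ge\lambda)$. Then $1/\alpha\le1/\bar\Phi(\lambda)\le Ce^{C(\log T)/g^2}$.

*Step 1: a long sampled user vector produces a large error.* Suppose that $G_t$ holds, $j_t$ is short, and $|\tilde U_{i_t}|\ge\lambda$.

- If $|U_{i_t}|\le\lambda$, then (R4) for the sample gives $X_t\ge\rho\lambda-(\rho-g)\lambda=2A$.
- If $|U_{i_t}|>\lambda$, then (R4) for the truth gives $\Delta_t\ge g|U_{i_t}|>2A$. By (2), $\max\{X_t,X_t'\}\ge A$.

Since $X_t$ and $X_t'$ have the same law,
$$\mathbb P(j_t\text{ is short},\ |\tilde U_{i_t}|\ge\lambda)\le2\,\mathbb P(X_t\ge A)+\delta. \tag{5}$$

*Step 2: every item has its share of such users.* Let $w_j$ be the $\pi$-mass of the ordinary users whose best item under $\tilde\theta$ is $j$. Let $w_j^+$ be the mass of those among them with $|\tilde U_i|\ge\lambda$.

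Unconditionally, $\tilde\theta$ has the prior law. The best items depend only on $\tilde V$ and on the directions of the $\tilde U_i$, and the lengths $|\tilde U_i|$ are independent of these. Given $\tilde V$ and the directions, $w_j^+$ is therefore a sum of independent variables in $[0,\pi_0]$ with mean $\alpha w_j$. By the Chernoff bound, $w_j^+\ge\alpha w_j-\sqrt{2B\pi_0\alpha w_j}$ with probability at least $1-e^{-B}$. Hence, with probability at least $1-\delta$,
$$\alpha w_j\le2w_j^++2B\pi_0\,\mathbb 1\{j\in\tilde S\}\qquad\text{for all }j. \tag{6}$$

*Step 3: averaging over the arriving user.* Because (6) holds for all items simultaneously, we may sum it over the short items, even though that set is correlated with $\tilde\theta$. The user $i_t$ is independent of $(\theta,\tilde\theta)$. Using (5),
$$\alpha\,\mathbb P(i_t\text{ is ordinary},\ j_t\text{ is short})=\mathbb E\sum_{j\text{ short}}\alpha w_j\le4\,\mathbb P(X_t\ge A)+2Bh\pi_0+3\delta.$$
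Sum over $t$, and use Lemma 4 and $Th\pi_0=\sqrt{hMT}$. $\blacksquare$

### 4.4 Small errors and long items

For each user let $\eta_i=|U_i|/\sqrt L$ and $W_i=\mathbb 1\{|U_i|\ge e^{-B}\}/|U_i|$. Since $\mathbb P(|U_i|\le x)\le x^{\min\{K,2\}}$, we have $\mathbb EW_i\lesssim1$. When $K\ge2$ we also have $\mathbb EW_i^2\lesssim1$. Define
$$Y_t=X_t\,\mathbb 1\{X_t>\eta_{i_t}\}\,\mathbb 1_{G_t},\qquad\text{so that}\qquad 0\le Y_t\le\min\big\{2B,\ \sqrt L\,W_{i_t}X_t^2\,\mathbb 1_{G_t}\big\}. \tag{7}$$

**Lemma 6.**

*(a) For every entry $(i,j)$, $\sum_{t:\,(i_t,j_t)=(i,j)}Y_t\lesssim W_i$.*

*(b) $BR(T)\lesssim N+\sum_t\mathbb EY_t$.*

*Proof.* Suppose that the recommended entry has been observed $k$ times before. On $G_t$, (R1) and (R2) give $|X_t|\le x_k:=2B/\sqrt{\max\{k,1\}}$. Since $\sum_{k<T}x_k^2\lesssim1$, part (a) follows from (7).

For (b), note that $X_t+X_t'$ is nonnegative and vanishes when $j_t=j^*$. By (2) and exchangeability,
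$$\mathbb E\Delta_t\le\mathbb E\big[(X_t+X_t')\mathbb 1\{X_t\ge X_t'\}\big]\le2\,\mathbb E\big[X_t\mathbb 1\{0<\Delta_t\le2X_t\}\big].$$
As $\mathbb EX_t^2\le4MK$, the events $G_t^c$ contribute at most $4T\sqrt{\delta MK}\lesssim1$ in total. On $G_t$, the rounds with $X_t>\eta_{i_t}$ contribute at most $2\sum_t\mathbb EY_t$.

It remains to treat the rounds with $X_t\le\eta_{i_t}$. Put $z_{ik}=\min\{\eta_i,x_k\}$. The contribution of user $i$ is at most
$$2\cdot\mathbb 1\{|U_i|\ge e^{-B}\}\sum_{k<T}z_{ik}\,\#\big\{j:0<\max_lR_{il}-R_{ij}\le2z_{ik}\big\}.$$
Condition on $U_i$ and apply Lemma 1(b) with $a=2z_{ik}/|U_i|\le2/\sqrt L$. The conditional expectation is $\lesssim W_i\sum_kx_k^2\lesssim W_i$. Summing over users proves (b). $\blacksquare$

**Lemma 7.**
$$\sum_t\mathbb E[Y_t\mathbb 1\{j_t\text{ is long}\}]\lesssim\min\Big\{Nm,\ \sqrt{h(N+M)T}+\sqrt h\,m^{1/4}T^{3/4}\Big\}.$$

*Proof.* The first bound follows from Lemmas 6(a) and 1(c), because $U$ and $V$ are independent.

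For the second, let $\psi(x)=1-\cos(x/B)$. Then $\psi(x)\le\min\{2,x^2\}$, and $\psi(x)\ge x^2/(3B^2)$ for $|x|\le2B$. Hence $Y_t\mathbb 1\{j_t\text{ is long}\}\lesssim f_{j_t}$, where
$$f_j=\mathbb 1\{j\text{ is long}\}\sqrt{\psi(\tilde R_j-R_j)}.$$

Fix $\theta$. Adding the rating noise to $\tilde R_j$ multiplies the mean of $\cos((\tilde R_j-R_j)/B)$ by $e^{-\sigma^2/(2B^2)}$. Applying (3) to $P_j$, $Q_j$ and this cosine gives
$$\mathbb E_t^j[\psi(\tilde R_j-R_j)\mid\theta]\le\mathbb E_t[\psi(\tilde R_j-R_j)\mid\theta]+Ce_j.$$
By the first inequality in (4) and exchangeability,
$$\mathbb E_t^jf_j^2\lesssim\mathbb E_t\big[\mathbb 1\{\theta\text{ satisfies (R1)}\}s_j^2\big]+\mathbb E_td_j^2+\mathbb P_t(G_t^c)+e_j\,\mathbb P_t(j\text{ is long}).$$

Multiply by $p_j$, sum over $j$ and $t$, and take expectations. Recall that $j_t$ is independent of $\theta$ given $\mathcal F_t$. The first three terms total $\lesssim N+M$ by Lemma 2(a) and (b). The last term totals
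$$\mathbb E\sum_t\mathbb 1\{j_t\text{ is long}\}e_{j_t}\le\Big(T\,\mathbb E\sum_t\mathbb 1\{j_t\text{ is long}\}e_{j_t}^2\Big)^{1/2}\lesssim\sqrt{mT},$$
by Lemmas 2(c) and 1(c). Lemma 3 now gives the second bound. $\blacksquare$

### 4.5 Proofs of the theorems

There are at most $1/\pi_0$ frequent users. By Lemma 6(a), they contribute $\lesssim M/\pi_0=\sqrt{hMT}$ to $\sum_t\mathbb EY_t$. Ordinary users with short items are covered by Lemma 5 and $Y_t\le2B$. Long items are covered by Lemma 7. By Lemma 6(b), for every $g>0$,
$$BR(T)\lesssim e^{C(\log T)/g^2}\big(N+\sqrt{hMT}\big)+\min\Big\{Nm,\ \sqrt{h(N+M)T}+\sqrt h\,m^{1/4}T^{3/4}\Big\}. \tag{8}$$

**Proof of Theorem 1.** Let $n=N+M$. If $T\le n$, then $\mathbb E\Delta_t\le2\,\mathbb E\max_j|R_j|\lesssim1$ gives $BR(T)\lesssim T\le\sqrt{nT}$. If $T\ge n^3$, Lemma 6 gives $BR(T)\lesssim NM\le\sqrt{nT}$.

Suppose that $n<T<n^3$, and take $g=\frac15\sqrt{\log n}$. Then $(\log T)/g^2\le75$, so the first term of (8) is $\lesssim\sqrt{hnT}$. Also $g\rho\le\frac13\log n$, so $m\le L^{K/2}n^{1/3}$. Using $\min\{a,b\}\le a^{1/3}b^{2/3}$,
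$$\min\{Nm,\ m^{1/4}T^{3/4}\}\le N^{1/3}m^{1/2}\sqrt T\le L^{K/4}\sqrt{nT}.$$
Thus $BR(T)\lesssim\sqrt h\,L^{K/4}\sqrt{nT}$. By Lemma 1(a) and $L\ge K+2$, we have $\sqrt h\,L^{K/4}\le2L^K$. $\blacksquare$

**Proof of Theorem 2.** (a) Take $g=L^{1/6}$ in (8) and use the bound $Nm$. Both $(\log T)/g^2$ and $g\rho$ are at most $\sqrt2\,L^{2/3}$.

(b) By (7) and (4), $Y_t\lesssim W_{i_t}\mathbb 1_{G_t}(s_{j_t}^2+d_{j_t})$. The terms with $s_{j_t}^2$ total $\lesssim N$ in expectation, by Lemma 2(a). Since $W_{i_t}$ and $j_t$ are independent given $\mathcal F_t$,
$$\mathbb E_t[W_{i_t}d_{j_t}]\le\sum_j\big(p_j\,\mathbb E_tW_{i_t}^2\;\mathbb E_td_j^2\big)^{1/2}\le\Big(M\,\mathbb E_tW_{i_t}^2\sum_jp_j\mathbb E_td_j^2\Big)^{1/2}.$$
By Cauchy–Schwarz, Lemma 2(b) and $\mathbb EW_{i_t}^2\lesssim1$, these terms total $\lesssim M\sqrt T$. Lemma 6(b) completes the proof. $\blacksquare$

**Proof of Theorem 3.** In each round $t\le\lceil N/2\rceil$, the user is new with probability at least $1/2$. A new user's features are independent of $V$ and of the past. Any recommendation to her has expected reward zero, while her best item has expected reward at least $c$. This gives regret at least $c\min\{T,N\}$.

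For the second term, generate the item features by assigning i.i.d. vectors $V_1',\dots,V_M'$ to the items in the order of their first recommendation. Items that are never recommended receive the remaining vectors. In a round $t\le M/2$, the recommended item has one of the first $\lfloor M/2\rfloor$ vectors.

Given $U_{i_t}$, the numbers $U_{i_t}^\top V_l'/|U_{i_t}|$ are i.i.d. standard normal. By Lemma 1(b), the largest exceeds all others by $c/\sqrt{\log M}$ with probability at least $1/2$. Independently of this, its index exceeds $\lfloor M/2\rfloor$ with probability at least $1/2$. So the round has expected regret at least $c/\sqrt{\log M}$. Averaging the two lower bounds proves the theorem. $\blacksquare$

**Remarks.**

1. At fixed rank, Theorem 1 shows that the average regret is below $\varepsilon$ after $\tilde O((N+M)/\varepsilon^2)$ rounds. By Theorem 3, no policy brings it below $c/\sqrt{\log M}$ within $N+M$ rounds. The learning time of TS is thus optimal up to logarithmic factors.
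2. At fixed rank, Theorems 2(a) and 3 match up to a factor $(NMT)^{o(1)}$ for $N+M\le T\le(N+M)^2/M$. When $N\ge M^2$, this range extends past $T=NM$.
3. Theorem 2(b) is polynomial in the rank. For $N\ge M^2$ it gives the rate of Theorem 1 with only a $\mathrm{poly}(K,\log NMT)$ factor.
4. We do not claim that the $\sqrt T$ growth is tight under this prior. For fixed $N$ and $M$, Lemma 6 already gives $BR(T)\lesssim NM$, which is polylogarithmic in $T$. The constants have not been optimized, and those in Theorem 1 grow exponentially in $\sigma^2$.

## 5 Related Work

The closest work is that of Kawale et al. [1], whose model and sampling rule we analyze. Their rank-one bound is logarithmic in $T$, with an additive constant whose dependence on $N$ and $M$ is not specified. Marsden and Bacallado [11] study posterior sampling for matrix completion empirically and discuss the obstacles to a finite-horizon bound.

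Other work designs new algorithms with frequentist guarantees. Jain and Pal [12] obtain a $T^{2/3}$ rate at general rank and a $\sqrt T$ rate at rank one, in a model where all users are served in each round. Jedra et al. [8] obtain regret of order $(N+M)^{3/4}\sqrt T$ for well-conditioned, incoherent, nearly square matrices of fixed rank. The rate $\sqrt{(N+M)T}$ was attained by Lee et al. [7] for matrices with only $K$ distinct rows, where it is minimax optimal. Lu and Zhang [13] obtained the optimal dependence on $K$ in that model. Theorem 1 attains this rate for continuous features and for TS itself. It is a Bayesian guarantee and makes no worst-case claim.

Several of our tools are borrowed. The exchangeability of truth and sample and the use of mutual information are due to Russo and Van Roy [3, 4]. Lemma 3 refines the decoupling step in [4, 5, 14]. Lemma 2(c) is a Hellinger form of the log-barrier potential, which Bubeck and Sellke [15] applied to TS. Integrating gap-dependent bounds over the prior, as in Lemma 6, goes back to Lai [16]; see also [17]. The new ingredients are the decoupling through the event that an item is someone's favorite, and the reduction to large errors in Lemmas 4 and 5.

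## 6 Conclusion

Exact Thompson sampling under the PMF prior exploits low rank without any separate exploration phase. Its Bayesian regret is $\tilde O(\sqrt{(N+M)T})$ at every fixed rank, and up to a subpolynomial factor the number of users enters only additively. We leave open whether the factor $L^K$ can be made polynomial in $K$ for all $N$ and $M$, whether the regret is $\tilde O(N+M)$ at every horizon, and whether a finite-particle sampler keeps these guarantees.
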